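\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathcal R}
\newcommand{\I}{\mathcal I}
\newcommand{\N}{\mathscr N}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hd}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\st}[1]{\par\medskip\noindent{\it #1}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\title{\bf Optimal ROC curves from distances for Gaussian functional markers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trajectory can be classified by comparing its distances to reference trajectories from the positive and the negative populations. We study how much diagnostic information these distances retain in a Hilbert space. If both populations are finite mixtures of Gaussian processes with injective covariance operators, nothing is lost: the two distance distributions of a trajectory determine its likelihood ratio. We construct one score, computed only from the labeled distances, whose ROC curve converges to the optimal one for all such populations. We then find the cost of having only $n$ reference trajectories per group. Consider two Gaussian processes with a common covariance, regularly spaced eigenvalues of order $j^{-\alpha}$, and standardized mean differences of order $j^{-s-1/2}$, where $\alpha>1$ and $s>0$. The smallest expected loss of AUC among all scores based on these distances has exact order $(\log n)^{-2s(1+2/\alpha)}$. The lower bound holds for each fixed pair, even for scores designed with full knowledge of both populations. An explicit score attains it without knowing any parameter. For Brownian motion with and without linear drift, the order is $(\log n)^{-2}$.
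\end{abstract}
\noindent{\it Keywords: Area under the curve; Binary classification; Distance distribution; Functional data; Gaussian mixture; ROC curve.}

\section{Introduction}
Many diagnostic markers are recorded as curves. To draw a receiver operating characteristic (ROC) curve for such a marker, each trajectory has to be reduced to a score. The best score is the likelihood ratio, which maximizes the sensitivity at every specificity, and hence the area under the curve, AUC \cite{mp}. For Gaussian trajectories, it is usually approached by estimating means and covariance operators \cite{dh,bct,cd}.

Mart\'inez-Camblor \cite{mc} proposed a different route, the probability-based classification (PBC). A new trajectory is described by the distribution of its distances to the positive trajectories and the distribution of its distances to the negative ones. These are compared through a Mann--Whitney probability, after a transformation intended to handle mixtures and unequal covariances. That paper estimates the ROC curve of the resulting score, and its simulations show that a finite reference sample (the {\it sample-system}) can perform clearly worse than a very large one. Two questions lie behind the proposal. Can any use of the two distance distributions reach the optimal ROC curve when there are mixtures and unequal covariances? And how large does the sample-system have to be?

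Existing results concern particular rules. Nearest neighbor and kernel rules \cite{fv} use the same distances. The nearest neighbor rule is not universally consistent in Hilbert space \cite{cg,pestov}, although Ba\'illo et al.\ \cite{bcc} proved its consistency for a family of Gaussian models with triangular covariances. The universally consistent rules of \cite{hksw,gw} also need the distances among the reference trajectories. Distance distributions have been used for two-sample inference \cite{dcm} and high-dimensional classification \cite{mo}, and Bleakley and Ramdas \cite{br} showed that choosing the closer of one positive and one negative observation can be worse than chance. Regarding rates, Meister \cite{meister} obtained logarithmic minimax rates over non-parametric classes. The closest result is due to Gadat et al.\ \cite{ggm}. For Brownian motion with drift, they proved polynomial rates for a plug-in rule, and a logarithmic worst-case lower bound for one version of the nearest neighbor rule.

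Here we consider all the rules based on the distances from the new trajectory. We answer the first question affirmatively for finite mixtures of Gaussian processes with injective covariances. The components need not share eigenfunctions, they may be equivalent or singular, and their number is unknown. We answer the second question, up to constants, for Gaussian location models with regular polynomial decay. In these models a logarithmic rate cannot be avoided by any choice of rule, even when both populations are known.

Section 2 introduces the setting and two scores. Section 3 states the results, Section 4 applies them to Brownian models, and Section 5 gives our conclusions. All the proofs of the theorems are in the Appendix.

\section{Classification based on distances}
Let $\mathscr F$ be a real separable Hilbert space, and $P_0$, $P_1$ the laws of the negative and the positive trajectories. The sample-system consists of independent trajectories $f_{k,i}\sim P_k$ ($k\in\{0,1\}$, $1\le i\le n$). With $d_f(g)=\|f-g\|^2$, a {\it distance score} is a score of the form
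$$S_n(f)=\psi_n\big(d_f(f_{0,1}),\dots,d_f(f_{0,n});\,d_f(f_{1,1}),\dots,d_f(f_{1,n})\big),$$
where $\psi_n$ is any Borel function. Examples are the kernel and nearest neighbor scores, and the training-testing version of the PBC with its transformation estimated from these distances.

Given the sample-system, $\R_S(p)$ ($0<p<1$) is the sensitivity of the rule which thresholds the score $S$ at specificity $1-p$, randomizing at the threshold if needed, and $\A(S)=\int_0^1\R_S(p)dp$. Let $\mu=(P_0+P_1)/2$ and $\eta=dP_1/d(P_0+P_1)$. The optimal curve and area are $\R^*=\R_\eta$ and $\A^*=\A(\eta)$. Symmetrizing the identity $2\A(S)-1=\iint\sgn(S(f)-S(g))P_1(df)P_0(dg)$ gives, as in \cite{clv},
\begin{equation}\label{loss}
\A^*-\A(S)=\iint\Big[|\eta(f)-\eta(g)|-\sgn(S(f)-S(g))\,(\eta(f)-\eta(g))\Big]\mu(df)\mu(dg).
\end{equation}
We encode the two distance distributions of $f$, and their empirical versions, by
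$$L_{f,k}(t)=\int e^{-t\,d_f(g)/2}P_k(dg),\qquad \hat L_{f,k}(t)=\frac1n\sum_{i=1}^n e^{-t\,d_f(f_{k,i})/2},\qquad t\ge0.$$

\subsection{From distances to likelihoods}
A {\it spectrum} is a pair $\theta=((\lambda_j),\rho)$, where $\lambda_1\ge\lambda_2\ge\dots\ge0$ is summable and $\rho$ is a finite measure on $\{0,\lambda_1,\lambda_2,\dots\}$. We define
\begin{align*}
L_\theta(t)&=\prod_j(1+t\lambda_j)^{-1/2}\cdot\exp\Big\{-\frac12\int\frac{t}{1+t\lambda}\,\rho(d\lambda)\Big\},\\
W_\theta(t)&=L_\theta(t)\cdot\exp\Big\{\frac12\sum_j\frac{t\lambda_j}{1+t\lambda_j}\Big\}.
\end{align*}
Both lie in $(0,1]$, because $\log(1+x)\ge x/(1+x)$. A {\it $K$-term list} is a family $\Pi=(\pi_a,\theta_a)_{a\le K}$ of spectra with non-negative weights adding up to one. We write $L_\Pi=\sum_a\pi_aL_{\theta_a}$ and $W_\Pi=\sum_a\pi_aW_{\theta_a}$.

Let $\gamma=\N(b,\Sigma)$ be Gaussian, with orthonormal eigenbasis $(e_j)$ and eigenvalues $(\lambda_j)$. We denote by $\theta(f,\gamma)$ the spectrum with these eigenvalues and $\rho=\sum_j\langle f-b,e_j\rangle^2\delta_{\lambda_j}$. Integrating coordinate by coordinate gives $\int e^{-td_f(g)/2}\gamma(dg)=L_{\theta(f,\gamma)}(t)$. Hence, if $P_k=\sum_{a\le K_k}\pi_{k,a}\gamma_{k,a}$, with distinct Gaussian components and positive weights, then
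$$L_{f,k}=L_{\Pi_{f,k}},\qquad\text{where }\ \Pi_{f,k}=(\pi_{k,a},\theta(f,\gamma_{k,a}))_{a\le K_k}.$$
Our criterion is to find the shortest list representing each distance distribution, and to compute, for large $t$,
$$\eta_t(f)=\frac{W_{\Pi_{f,1}}(t)}{W_{\Pi_{f,0}}(t)+W_{\Pi_{f,1}}(t)}.$$

\hd{Remark 1.} The factor which turns $L$ into $W$ corrects a bias toward concentrated populations. Let $f$ be a standard Brownian path on $[0,1]$, $\gamma$ the law of a Brownian motion with scale $\sigma$, and $\theta=\theta(f,\gamma)$. From the product formula for $\cosh$, as $t\to\infty$,
$$\E[-2\log L_\theta(t)]\sim\Big(\sigma+\frac1{2\sigma}\Big)\sqrt t,\qquad \E[-2\log W_\theta(t)]\sim\frac12\Big(\sigma+\frac1\sigma\Big)\sqrt t.$$
According to $L$, the path resembles every population with $1/2<\sigma<1$ more than its own. According to $W$, the best value is $\sigma=1$. Related scale adjustments are known in high dimension \cite{ch}. Finite-dimensional and regularized approximations of Gaussian likelihood ratios and divergences are studied in \cite{rv,minh}.

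\subsection{Empirical scores}
{\bf A score for mixtures.} We call a list {\it rational} if it has finitely many non-zero eigenvalues, and all its eigenvalues, masses and weights are rational. By truncating and rounding, every $K$-term list can be approximated by rational $K$-term lists, with $L_\Pi$ and $W_\Pi$ converging uniformly on bounded intervals. Let $\hat K_k$ be the least $K$ for which some rational $K$-term list satisfies
\begin{equation}\label{band}
\sup_{0\le t\le1}|L_\Pi(t)-\hat L_{f,k}(t)|<n^{-1/3}.
\end{equation}
It is finite, since $\hat L_{f,k}$ comes from an $n$-term list with zero eigenvalues. Let $\mathcal C_k$ be the set of rational $\hat K_k$-term lists satisfying (\ref{band}), and
$$I_t=\Big\{\frac{W_{\Pi_1}(t)}{W_{\Pi_0}(t)+W_{\Pi_1}(t)}:\ \Pi_0\in\mathcal C_0,\ \Pi_1\in\mathcal C_1\Big\}.$$
Let $\hat t$ be the largest $t\in\{1,\dots,n\}$ such that $I_t$ has diameter at most $1/t$. We define
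$$\hat\eta_n(f)=\sup I_{\hat t}.$$
There are countably many rational lists, so this is a Borel function of the distances.

\hd{A score for location models.} Let $\Phi_N$ be the Fej\'er polynomial of degree $N-1$, given by $\Phi_N(\sin^2\vartheta)=(\sin N\vartheta)^2/(N\sin\vartheta)^2$, so that $\Phi_1=1$. For $m\ge1$ and $1\le i\le m$, put
$$r_m=\prod_{l\ge1}\Phi_{\lceil m/2^l\rceil},\qquad \tau_i=1+\frac im,\qquad a_i=\frac{i^m\,r_m(-m/i)}{(m+i)\prod_{1\le l\le m,\,l\ne i}(i-l)}.$$
Take $m=\lceil(\log n)/30\rceil$, $n\geq 2$. Let $\hat T=\hat T(f)$ be the largest $T\in\{1,2,4,\dots\}$ such that $T\le n$ and $\min_k\hat L_{f,k}(2T)\ge n^{-1/8}$, with $\hat T=1$ if there is none. We define
$$\hat\ell_n(f)=\sum_{i=1}^m a_i\log\frac{\hat L_{f,1}(\tau_i\hat T)}{\hat L_{f,0}(\tau_i\hat T)}.$$

\hd{Remark 2.} Selecting the simplest mixture within a confidence band goes back to Donoho \cite{donoho}. The score $\hat\ell_n$ extrapolates kernel estimates over bandwidths, an idea used in \cite{ts,os}. Here the number of bandwidths grows with $n$, and the weights come from polynomials of the kind used in accelerated regularization \cite{ehn}.

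\section{Asymptotic properties}
The first result shows that the two distance distributions of a trajectory determine its likelihood ratio, by a procedure which does not depend on the populations.

\hd{Theorem 1.} Let $P_0$ and $P_1$ be finite mixtures of Gaussian measures on $\mathscr F$ with injective covariance operators. Then, for $\mu$-almost every $f$:
\begin{itemize}
\item[i)] for $k\in\{0,1\}$, up to the order of its terms, $\Pi_{f,k}$ is the only list with at most $K_k$ terms such that $L_\Pi=L_{f,k}$ on $[0,1]$;
\item[ii)] $\eta_t(f)\to\eta(f)$ as $t\to\infty$ along the integers.\hfill$\Box$
\end{itemize}

Recovering a spectrum is unstable, since many small eigenvalues can imitate an atom of $\rho$ at zero. The data-driven choice of $\hat t$ deals with this difficulty.

\hd{Theorem 2.} Under the assumptions of Theorem 1, almost surely, $\int|\hat\eta_n-\eta|\,d\mu\to0$. Moreover, almost surely, for every $p_0\in(0,1)$,
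$$\sup_{p_0\le p<1}|\R_{\hat\eta_n}(p)-\R^*(p)|\longrightarrow0\qquad\text{and}\qquad\A(\hat\eta_n)\longrightarrow\A^*.$$
In particular, $\A(\hat\eta_n)\to1$ when the populations are mutually singular.\eop

We now turn to the size of the sample-system. We write $x\lesssim y$ for $x\le Cy$ with a constant $C$, and $x\asymp y$ when also $y\lesssim x$. Constants may depend on the populations, but not on $n$ or on the score.

\hd{Theorem 3.} Let $P_k=\N(b_k,\Sigma)$ with $b_0\ne b_1$. Assume that $\Sigma$ has an orthonormal eigenbasis $(e_j)_{j\ge1}$ with non-increasing eigenvalues $\lambda_j\asymp j^{-\alpha}$, $\alpha>1$. Put $u_j=\langle b_1-b_0,e_j\rangle/\sqrt{\lambda_j}$, and let $s>0$.
\begin{itemize}
\item[i)] If $\sum_{j\ge J}u_j^2\lesssim J^{-2s}$, then
$$\E[\A^*-\A(\hat\ell_n)]\lesssim(\log n)^{-2s(1+2/\alpha)}.$$
\item[ii)] If $\lambda_j-\lambda_{j+1}\lesssim j^{-\alpha-1}$, and $u_j^2\asymp j^{-2s-1}$ for all large $j$, then there is $c>0$ such that, for all large $n$, every distance score satisfies
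$$\E[\A^*-\A(S_n)]\ge c\,(\log n)^{-2s(1+2/\alpha)}.$$
\end{itemize}
The assumptions of ii) imply that of i), so under them the order is exact.\eop

\hd{Remark 3.} In ii), the function $\psi_n$ may depend on $P_0$ and $P_1$. By conditioning, it may also be learned from an independent cohort of any size. The likelihood ratio of the first $J$ principal components has AUC $\PP\{\N(0,2)\le(\sum_{j\le J}u_j^2)^{1/2}\}$, so its loss is of order $J^{-2s}$. Thus the distances to $n$ trajectories per group are worth about $(\log n)^{1+2/\alpha}$ principal components. An analogous exponent, with the number of iterations in place of $\log n$, is known for conjugate gradients \cite{vy}. The link is that the distances behave like the first $O(\log n)$ moments of the measures $\rho$.

\section{Application to Brownian models}
The rate takes a simple form for Brownian noise.

\hd{Corollary 1.} In $L^2[0,1]$, let $P_k$ be the law of $b_k$ plus a Brownian motion with scale $\sigma>0$. Assume that $b=b_1-b_0$ is twice continuously differentiable, $b(0)=0$ and $b'(1)\ne0$. Then, with the infimum taken over all distance scores,
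$$\inf_{S_n}\E[\A^*-\A(S_n)]\asymp(\log n)^{-2}\qquad(n\to\infty).$$\eop

Indeed, with $\nu_j=(j-1/2)\pi$, we have $e_j(x)=\sqrt2\sin(\nu_jx)$ and $\lambda_j=\sigma^2/\nu_j^2$. Two integrations by parts and the Riemann--Lebesgue lemma give $\sigma\nu_j|u_j|\to\sqrt2|b'(1)|$. So Theorem 3 applies with $\alpha=2$ and $s=1/2$.

For linear drift, $b(x)=x$, the single value $f(1)$ is an optimal score. Yet coming within $\varepsilon$ of its AUC through distances requires $\log n$ of order $\varepsilon^{-1/2}$.

We can also place several simulation models of \cite{mc}, reading their Brownian noise as a continuously observed process started at the left end of the interval. Model I-b satisfies Corollary 1 after rescaling time. In Models II-b and II-c, each population is a mixture of two Gaussian processes, whose covariance is Brownian plus a rank-one term. Theorem 2 covers these two, as well as versions a, b and c of Models I and IV. In Models I-c, II-c and IV-c the quadratic variations differ between the groups, so $\A(\hat\eta_n)\to1$.

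\section{Conclusions}
For finite mixtures of non-degenerate Gaussian processes, the information used by the PBC is enough to reach the optimal ROC curve, whatever the covariances. This is a statement about the distances, and we do not claim that their Mann--Whitney summary is optimal. In the location models of Theorem 3, the information becomes available at a logarithmic speed, and no transformation of the distances improves on the order attained by $\hat\ell_n$. A faster method has to use something else, such as the reference trajectories themselves or another metric.

The results are asymptotic. We give no efficient algorithm for $\hat\eta_n$, and the constants in $\hat\ell_n$ were chosen to simplify the proof. Degenerate components, and sharp rates under unequal covariances, are not treated here.

\section*{Appendix}
The letters $c,C$ denote positive constants which may change from line to line. We use the following standard facts.
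\begin{itemize}
\item[(F1)] $\PP\{\sup_{t\ge0}|\hat L_{f,k}(t)-L_{f,k}(t)|>\varepsilon\}\le2e^{-2n\varepsilon^2}$. This follows from the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}, as $x\mapsto e^{-tx/2}$ has variation at most one on $[0,\infty)$.
\item[(F2)] Two Gaussian measures are equivalent or mutually singular \cite{bog}. Along a filtration, the likelihood ratios of $\mathbb Q'$ to $\mathbb Q$ converge $\mathbb Q$-a.s.\ to the density of the absolutely continuous part of $\mathbb Q'$ on the limiting $\sigma$-field \cite{durrett}.
\item[(F3)] Polynomials of bounded degree in jointly Gaussian variables which converge in probability also converge in $L^2$ \cite[Chapter 6]{janson}.
\item[(F4)] Let $z$ be a standard normal vector, $V$ a bounded Lipschitz vector field, and $\delta V=\langle V,z\rangle-\operatorname{div}V$. Then $\E[\phi\,\delta V]=\E\langle V,\nabla\phi\rangle$ for Lipschitz $\phi$, and $\E(\delta V)^2\le\E\|V\|^2+\E\sum_j\|\partial_jV\|^2$ \cite[Section 1.3]{nualart}.
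\end{itemize}

\subsection*{Proof of Theorem 1}
{\it Part i).} We compare dominant terms of Laplace transforms, in the spirit of Teicher \cite{teicher}. Each $L_\theta$ is analytic on $\mathbb C\setminus(-\infty,0]$, and
$$-2L_\theta'(t)/L_\theta(t)=\sum_j\frac{\lambda_j}{1+t\lambda_j}+\int\frac{\rho(d\lambda)}{(1+t\lambda)^2}$$
is meromorphic on $\mathbb C$. Its residues give the positive eigenvalues with their multiplicities. Its double poles give $\rho$ on $(0,\infty)$, and then $\rho(\{0\})$ is determined. Thus $L_\theta$ determines $\theta$.

Suppose that a finite sum $\sum_ac_aL_{\theta_a}$ vanishes on $[0,1]$. We claim that so does the sum over each class of indices having the same restriction of $\rho_a$ to $(0,\infty)$. Fix $\lambda>0$, and write $t=-1/\lambda+w^2$, with $w$ small in the open first quadrant. Then $L_{\theta_a}(t)$ equals $\exp\{\rho_a(\{\lambda\})/(2\lambda^2w^2)\}$ times a function meromorphic near $w=0$. Grouping the terms by the value $y$ of $\rho_a(\{\lambda\})$, we obtain
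$$\sum_y e^{y/(2\lambda^2w^2)}H_y(w)=0,$$
with each $H_y$ meromorphic near zero. The identity extends to a punctured disc. If some $H_y$ were not identically zero, the largest such $y$ would dominate as $w\to0$ along the positive reals, which is impossible. So the sum over each group vanishes identically. Repeating this for finitely many $\lambda$ proves the claim.

Next, let $\N(b,\Sigma)\ne\N(b',\Sigma')$ be two components, with eigenprojections $E_\lambda$ and $E'_\lambda$ (zero if $\lambda$ is not an eigenvalue). Their spectra give masses $\|E_\lambda(f-b)\|^2$ and $\|E'_\lambda(f-b')\|^2$ to $\lambda$. If these polynomials in $f$ agreed for all $\lambda>0$, then $E_\lambda=E'_\lambda$ and $E_\lambda b=E_\lambda b'$ for all $\lambda>0$. By injectivity, the components would be equal. So one difference is a non-zero polynomial in finitely many coordinates. Its zero set is $\mu$-null, since the finite-dimensional projections of $\mu$ have densities.

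Hence, for almost every $f$, the $K_k$ terms of $\Pi_{f,k}$ lie in different classes. Let $\Pi$ have at most $K_k$ terms, with $L_\Pi=L_{f,k}$. By the claim, each of those classes contains a term of $\Pi$, and so exactly one, $(\pi',\theta')$. Moreover, $\pi'L_{\theta'}=\pi_{k,a}L_{\theta(f,\gamma_{k,a})}$. Taking $t=0$ identifies the weight, and then the spectrum.

\st{Part ii).} We first show that, for Gaussian $\gamma$ and $\gamma'$,
\begin{equation}\label{rn}
W_{\theta(f,\gamma')}(t)/W_{\theta(f,\gamma)}(t)\longrightarrow(d\gamma'/d\gamma)(f)\qquad\text{for $\gamma$-almost every }f,
\end{equation}
where the limit means zero in the singular case. Let $X$ have law $\gamma$ under $\mathbb Q$ and $\gamma'$ under $\mathbb Q'$. Fix an orthonormal basis $(e_j)$, and let $Y_{ij}=\langle X,e_j\rangle+\xi_{ij}$, with independent standard normal errors. Let $M_{t,N}$ be the likelihood ratio of $(Y_{ij})_{i\le t,j\le N}$. It is also the likelihood ratio of the average $\bar Y$ of the $t$ rows.

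If $\N(b_N,\Sigma_N)$ is the projection of $\gamma$ on the first $N$ coordinates, the log-density of $\bar Y$ under $\mathbb Q$ is, up to a term depending only on $t$ and $N$,
$$-\tfrac12\log\det(I+t\Sigma_N)-\tfrac t2\langle(I+t\Sigma_N)^{-1}(\bar Y-b_N),\bar Y-b_N\rangle.$$
Given $X=f$, we have $\bar Y\sim\N(f_N,I/t)$. So the conditional expectation of this expression is $\log W_{\theta(f_N,\gamma_N)}(t)-N/2$, where $f_N$ and $\gamma_N$ are the projections. Therefore
$$\E[\log M_{t,N}\mid X=f]=\log\big(W_{\theta(f_N,\gamma'_N)}(t)/W_{\theta(f_N,\gamma_N)}(t)\big).$$
As $N$ increases to $\dim\mathscr F$, this tends to the logarithm of the ratio in (\ref{rn}). Here we use dominated convergence for $L$, and $\Sigma_N\to\Sigma$ in trace norm for the other factor. Choose $N(t)$ increasing to $\dim\mathscr F$ so fast that the difference exceeds $1/t$ with $\gamma$-probability at most $2^{-t}$, and put $M_t=M_{t,N(t)}$. By the Borel--Cantelli lemma, it suffices to find the limit of $\E[\log M_t\mid X]$.

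The $\sigma$-fields $\mathcal G_t$ generated by $(Y_{ij})_{i\le t,j\le N(t)}$ increase. By the law of large numbers, their limit determines $X$ under both measures. By (F2), $M_t\to M_\infty=(d\gamma'/d\gamma)(X)$, $\mathbb Q$-a.s. The maximal inequality $\mathbb Q\{\sup_tM_t\ge x\}\le1/x$ shows that $\sup_t\log^+M_t$ is integrable. In the singular case, the conditional Fatou lemma gives $\E[\log M_t\mid X]\to-\infty$.

In the equivalent case, $\log M_\infty\in L^2$ by (F3), and $\log M_t\ge\E[\log M_\infty\mid\mathcal G_t]$ by Jensen's inequality. Doob's inequality then makes $\sup_t|\log M_t|$ integrable. Conditional dominated convergence gives $\E[\log M_t\mid X]\to\log M_\infty$. This proves (\ref{rn}).

Finally, let $\gamma$ be any component of $P_0$ or $P_1$. By (\ref{rn}), $W_{\Pi_{f,k}}(t)/W_{\theta(f,\gamma)}(t)$ converges $\gamma$-a.e.\ to the density $p_k$ of the absolutely continuous part of $P_k$ with respect to $\gamma$. We have $p_0+p_1>0$ and $p_1=\eta(p_0+p_1)$, $\gamma$-a.e., and the result follows.\eop

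\subsection*{Proof of Theorem 2}
Fix $f$ satisfying Theorem 1.

\hd{Lemma 1.} Let $\Pi_r$ be $K_k$-term lists with $L_{\Pi_r}\to L_{f,k}$ on $[0,1]$. Then all their weights are eventually positive, and $W_{\Pi_r}(t)\to W_{\Pi_{f,k}}(t)$ for each $t$.

\st{Proof.} It suffices to prove this along a subsequence of any given subsequence, so we may assume that the weights converge. Terms whose weights tend to zero contribute nothing to the limits, since $L,W\le1$. Consider a term $(\pi_r,\theta_r)$ with $\pi_r\to\pi>0$. Choose $t_0\in(0,1]$ with $1-L_{f,k}(t_0)<\pi/4$. From $\pi_r(1-L_{\theta_r}(t_0))\le1-L_{\Pi_r}(t_0)$, eventually $L_{\theta_r}(t_0)\ge1/2$. This gives $\sum_j\lambda_{r,j}\le3/t_0$, and then a bound on the mass of $\rho_r$. In particular, $\lambda_{r,j}\le C/j$.

Along a further subsequence, $\lambda_{r,j}\to\lambda_j$ uniformly in $j$, $\sum_j\lambda_{r,j}\to\sum_j\lambda_j+\tau$ with $\tau\ge0$, and $\rho_r$ converges weakly to a measure $\rho$ on $\{0,\lambda_1,\dots\}$. For smooth $\phi$ with $\phi(0)=0$, dominated convergence applied to $\phi(\lambda)-\phi'(0)\lambda=O(\lambda^2)$ gives $\sum_j\phi(\lambda_{r,j})\to\sum_j\phi(\lambda_j)+\tau\phi'(0)$. Hence, with $\theta=((\lambda_j),\rho+\tau\delta_0)$,
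$$L_{\theta_r}(t)\to L_\theta(t),\qquad W_{\theta_r}(t)\to e^{t\tau/2}W_\theta(t).$$
By Theorem 1 i), the limits of the terms with $\pi>0$ form the list $\Pi_{f,k}$. So there are $K_k$ of them. The spectra in $\Pi_{f,k}$ have no mass at zero, by injectivity, so every $\tau$ is zero.\eop

By (F1), almost surely, $\sup_t|\hat L_{f,k}-L_{f,k}|<n^{-1/3}/2$ for all large $n$. Then all sufficiently good rational approximations of $\Pi_{f,k}$ satisfy (\ref{band}), and $\hat K_k\le K_k$. Padding shorter lists with zero weights, Lemma 1 shows that eventually $\hat K_k=K_k$. From then on, $\eta_t(f)$ lies in the closure of $I_t$ for every $t$, so $|\hat\eta_n(f)-\eta_{\hat t}(f)|\le1/\hat t$. Lemma 1 also shows that the diameter of $I_t$ tends to zero for each fixed $t$. Thus $\hat t\to\infty$, and $\hat\eta_n(f)\to\eta(f)$. By Fubini's theorem and bounded convergence, $\varepsilon_n=\int|\hat\eta_n-\eta|d\mu\to0$ a.s.

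Let $\phi$ and $\phi^*$ be the threshold rules for $\hat\eta_n$ and $\eta$ with specificity $1-p$, and let $y\in[0,1]$ be the threshold of $\phi$. We have $(\phi-\phi^*)(\hat\eta_n-y)\ge0$ and $2(\eta-y)d\mu=(1-y)dP_1-y\,dP_0$. Integrating gives $(1-y)(\R^*(p)-\R_{\hat\eta_n}(p))\le2\varepsilon_n$. Also, $p=2\int\phi(1-\eta)d\mu\le2(1-y)+2\varepsilon_n$. Hence
$$0\le\R^*(p)-\R_{\hat\eta_n}(p)\le4\varepsilon_n/(p-2\varepsilon_n)\qquad(p>2\varepsilon_n),$$
which gives both remaining statements.\eop

\subsection*{Proof of Theorem 3, part i)}
We may take $b_0=0$. Put $z_j=\langle f,e_j\rangle/\sqrt{\lambda_j}$ and $\Delta^2=\sum_ju_j^2\in(0,\infty)$. The log-likelihood ratio is $\ell(f)=\sum_ju_j(z_j-u_j/2)$, we have $\eta=e^\ell/(1+e^\ell)$, and
\begin{equation}\label{ratio}
\log\frac{L_{f,1}(t)}{L_{f,0}(t)}=\sum_j\frac{t\lambda_j}{1+t\lambda_j}\,u_j(z_j-u_j/2).
\end{equation}

\st{Step 1. The weights.} On $[0,1]$, $0\le\Phi_N(w)\le\min\{1,(N^2w)^{-1}\}$. Hence $r_m$ has degree less than $m$, $r_m(0)=1$ and, for every integer $q\ge1$,
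\begin{equation}\label{fejer}
0\le r_m(w)\le\min\{1,C_q(m^2w)^{-q}\},\qquad0\le w\le1.
\end{equation}
The roots of $\Phi_N$ are positive, so the absolute values of its coefficients add up to $\Phi_N(-1)\le(1+\sqrt2)^{2(N-1)}\le6^{N-1}$. Thus $|i^mr_m(-m/i)|\le(6m)^m$, and
$$\sum_i|a_i|\le6^m(2m)^{m-1}/(m-1)!\le(12e)^m\lesssim n^{1/8}.$$
Let $R_m(x)=r_m(x/(1+x))\prod_{i\le m}(1+x)/(1+\tau_ix)$. This is a polynomial of degree at most $m$ divided by $\prod_i(1+\tau_ix)$. Its partial fraction expansion is a constant plus $\sum_ia_i/(1+\tau_ix)$. Since $R_m(0)=1$, we get $1-R_m(x)=\sum_ia_i\tau_ix/(1+\tau_ix)$. By (\ref{ratio}),
$$\sum_ia_i\log\frac{L_{f,1}(\tau_iT)}{L_{f,0}(\tau_iT)}=\ell(f)-\beta_T(f),\qquad\beta_T(f)=\sum_jR_m(T\lambda_j)u_j(z_j-u_j/2).$$
By (\ref{fejer}), $0\le R_m(x)\lesssim m^{-2q}+\min\{1,(m^2x)^{-q}\}$ for $x>0$. For $q\alpha>s$ and $J\geq1$, summing over dyadic blocks gives $\sum_j\min\{1,(j/J)^{2q\alpha}\}u_j^2\lesssim J^{-2s}$. Therefore, under either population,
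\begin{equation}\label{bias}
\E\beta_T^2\le(1+\Delta^2/4)\sum_jR_m(T\lambda_j)^2u_j^2\lesssim m^{-4q}+(m^2T)^{-2s/\alpha}.
\end{equation}

\st{Step 2. The sampling error.} For $f$ drawn from either population, there are independent standard normal $\xi_j$ such that
$$-2\log L_{f,k}(t)\le\sum_j\log(1+t\lambda_j)+2\Delta^2+2\sum_j\frac{t\lambda_j}{1+t\lambda_j}\xi_j^2.$$
We have $\sum_j\log(1+t\lambda_j)\lesssim t^{1/\alpha}$, and $\E e^{w\xi_j^2/4}\le e^{w/2}$ for $0\le w\le1$. So $\E L_{f,k}(t)^{-1/4}\le\exp(Ct^{1/\alpha})$ for $t\ge1$. By Markov's inequality, there is a power of two $T_0\asymp(\log n)^\alpha$ such that $\min_kL_{f,k}(2T_0)\ge2n^{-1/8}$, except with probability $O(n^{-1/64})$. By (F1), we may also assume that $\sup_t|\hat L_{f,k}-L_{f,k}|\le n^{-3/8}$ for both $k$. On this event, $\hat T\ge T_0$, and each logarithm in $\hat\ell_n$ has error $O(n^{-1/4})$. Hence
\begin{equation}\label{err}
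|\hat\ell_n(f)-\ell(f)|\le|\beta_{\hat T}(f)|+Cn^{-1/8}.
\end{equation}

\st{Step 3. The AUC.} Let $\Xi=\ell(f)-\ell(g)$. The integrand in (\ref{loss}) is at most $\min\{2,|\Xi|\}$, and vanishes when the score orders $f$ and $g$ as $\ell$ does. If the event of Step 2 holds for both trajectories, a wrong order or a tie implies, by (\ref{err}), that $|\Xi|\le3|\beta|$. Here $\beta$ is the constant $2Cn^{-1/8}$, or one of $\beta_T(f)$, $\beta_T(g)$ with $T\in[T_0,n]$ a power of two.

Fix one such $\beta$. Under each $P_k\otimes P_l$, the pair $(\Xi,\beta)$ is normal, $\operatorname{Var}\Xi=2\Delta^2$ and $|\E\Xi|\le\Delta^2$. Write $\beta=y\Xi+\beta'$ with $\beta'$ independent of $\Xi$. Then $y^2+\E\beta'^2\lesssim\E\beta^2$, so $|y|\le1/6$ for large $n$, uniformly in $T$. Thus $|\Xi|\le3|\beta|$ implies $|\Xi|\le6|\beta'|$. As $\Xi$ has a bounded density, $\E[|\Xi|\one\{|\Xi|\le3|\beta|\}]\lesssim\E\beta^2$. Summing (\ref{bias}) over the $O(m)$ values of $T$,
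$$\E[\A^*-\A(\hat\ell_n)]\lesssim n^{-1/64}+m^{1-4q}+(m^2T_0)^{-2s/\alpha}.$$
Since $m\asymp\log n$, a large $q$ gives the result.\eop

\subsection*{Proof of Theorem 3, part ii)}
We first show, by moment matching, that the distances reveal only $O(\log n)$ statistics of a long block of coordinates. We then construct a vector field which preserves these statistics and moves the likelihood ratio. An integration by parts, as in the van Trees inequality \cite{gl}, gives the bound. The AUC compares two trajectories scored with the same sample-system, so their distances have to be treated jointly. Throughout, $n$ is large.

\st{Step 1. Notation.} The sequence $\lambda_j^{-1/\alpha}\asymp j$ has bounded increments. Starting from a large index, select each next index as the first at which it has grown by at least one. The $i$-th selected index is of order $i$. From now on, $j$ numbers only the selected eigenvectors, so that
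$$\lambda_j\asymp j^{-\alpha},\qquad\lambda_j^{1/2}-\lambda_{j+1}^{1/2}\asymp j^{-\alpha/2-1},\qquad u_j^2\asymp j^{-2s-1}.$$
Fix an unselected eigenvector $e_*$, with eigenvalue $\lambda_*$, such that $\langle b_1,e_*\rangle\ne0$.

We shall choose constants $\varepsilon>0$, $B\in\mathbb N$ and $M$, in this order. In this proof, put
$$m=\lceil M\log n\rceil,\qquad d=\lceil\varepsilon\log m\rceil,\qquad J_0=Bm,\qquad\I=\{J_0,\dots,J\},$$
where $J$ is the least integer not below $J_0^{1+2/\alpha}$ such that $6d$ divides $|\I|$. Our goal is a lower bound of order $J^{-2s}$.

Let $f,g\sim P_0$ be independent. Let $z,\zeta\in\mathbb R^\I$ be their standardized coordinates, which are standard normal, and $u=(u_j)_{j\in\I}$. Let $f^\circ$ be the part of $f$ orthogonal to $\{e_j:j\in\I\}$. Define
$$Q=\Big(\sum_{j\in\I}\lambda_j^iz_j^2,\ \sum_{j\in\I}\lambda_j^i\zeta_jz_j,\ \sum_{j\in\I}\lambda_j^iu_jz_j\Big)_{1\le i\le m},\qquad H=(g,f^\circ,Q).$$
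The event $\mathcal E=\{\|f\|\le n,\ \|g\|\le n,\ |\langle f-g,e_*\rangle|\ge1/n\}$ has probability $1-O(1/n)$.

\st{Step 2. What the distances reveal.}

\hd{Lemma 2.} Let $M$ be large enough. If $(f,g)$ and $(f',g)$ belong to $\mathcal E$ and have the same $H$, then, for $X\sim P_k$ and $k\in\{0,1\}$, the laws of $(d_f(X),d_g(X))$ and $(d_{f'}(X),d_g(X))$ are within $n^{-2}$ in total variation.

\st{Proof.} Put $\tilde f=f-b_k$, $\tilde g=g-b_k$ and $\nu=a\tilde f+(t-a)\tilde g$. Primes refer to $f'$. The characteristic function of the first law at $(a,t-a)$ is
$$\varphi=\det(I-2\ii t\Sigma)^{-1/2}\exp\big\{\ii a\|\tilde f\|^2+\ii(t-a)\|\tilde g\|^2-2\langle\Sigma(I-2\ii t\Sigma)^{-1}\nu,\nu\rangle\big\}.$$
Both $|\varphi|$ and $|\varphi'|$ are bounded by
$$\varphi^*=C\exp\Big\{-c|t|^{1/\alpha}-\frac{2\lambda_*(a\langle f-g,e_*\rangle+t\langle\tilde g,e_*\rangle)^2}{1+4t^2\lambda_*^2}\Big\}.$$
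Equality of $H$ gives $\|\tilde f\|=\|\tilde f'\|$ and $\langle\Sigma^i\nu,\nu\rangle=\langle\Sigma^i\nu',\nu'\rangle$ for $0\le i<m$. Moreover, $\nu$ and $\nu'$ differ only in the coordinates of $\I$. Let $t_*=1/(4\lambda_{J_0})$, so that $t_*^{1/\alpha}\gtrsim m$. For $|t|\le t_*$ and $0\le\lambda\le\lambda_{J_0}$, the geometric series approximates $\lambda/(1-2\ii t\lambda)$ within $C2^{-m}$ by a polynomial in $\lambda$ of degree less than $m$. Hence
$$|\varphi-\varphi'|\le C2^{-m}n^2(a^2+t^2)\varphi^*\quad\text{for }|t|\le t_*,$$
while $|\varphi-\varphi'|\le2\varphi^*$ elsewhere. As a function of $a$, $\varphi^*$ is Gaussian, with center $O(n^2|t|)$ and width $O(n(1+|t|))$. Integrating, $\|\varphi-\varphi'\|_{L^2}\le n^Ce^{-cm}$, with $c$ and $C$ independent of $M$. By the Plancherel and Cauchy--Schwarz relations, the $L^1$ distance between the densities on $[0,n^5]^2$ is at most $n^{C+5}e^{-cm}$. By Markov's inequality, each law has mass $O(n^{-3})$ outside this square.\eop

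Let $\sigma(f,g)$ be the expectation of $\sgn(S_n(f)-S_n(g))$ over the sample-system. For pairs as in Lemma 2, $|\sigma(f,g)-\sigma(f',g)|\lesssim1/n$. Taking for $f'$ a conditionally independent copy of $f$ given $H$, we obtain
\begin{equation}\label{sig}
\E\big|\sigma-\E[\sigma\mid H]\big|\lesssim1/n.
\end{equation}

\st{Step 3. Reduction to an estimation problem.} Write $\ell(f)=\ell^\circ+Z$, where $Z=\langle u,z\rangle$. The variable $\ell^\circ$ is a function of $f^\circ$, which is independent of $(g,z)$. It is normal, with mean $-\Delta^2/2$ and variance bounded away from zero (because of $e_*$) and from infinity. Let $\bar\sigma(g,Q,\ell^\circ)\in[-1,1]$ be the average of $\E[\sigma\mid H]$ over $f^\circ$ given $\ell^\circ$. The difference $D=\eta(f)-\eta(g)$ is a function of $(g,z,\ell^\circ)$. From (\ref{loss}), $\mu\ge P_0/2$ and (\ref{sig}),
$$4\,\E[\A^*-\A(S_n)]\ge\E[|D|-\bar\sigma D]-C/n=\E\big[|D|\cdot|\bar\sigma-\sgn D|\big]-C/n.$$
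Define $\hat Z=\frac12\int_{-1}^1\bar\sigma(g,Q,\ell(g)+\tau)d\tau$. Suppose that $|\ell(g)|\le1$ and $|Z|\le1$, and consider $\ell^\circ=\ell(g)+\tau$ with $|\tau|\le1$. There, the density of $\ell^\circ$ is bounded below, $|D|\gtrsim|\tau+Z|$, and $\sgn D=\sgn(\tau+Z)$. The function $\phi(\tau)=|\bar\sigma-\sgn(\tau+Z)|$ is at most 2, and $\frac12\int_{-1}^1\sgn(\tau+Z)d\tau=Z$. Therefore
$$\int_{-1}^1|\tau+Z|\phi(\tau)d\tau\ge\frac18\Big(\int_{-1}^1\phi(\tau)d\tau\Big)^2\ge\frac12(\hat Z-Z)^2.$$
Since $|\hat Z|\le1$ and $Z$ is centered normal with variance $O(m^{-2s})$, dropping the condition $|Z|\le1$ costs $O(\exp(-cm^{2s}))=o(J^{-2s})$. So it suffices to prove that, uniformly over bounded functions $\hat Z$ of $(g,Q)$,
\begin{equation}\label{goal}
\E\big[\one\{|\ell(g)|\le1\}(Z-\hat Z)^2\big]\gtrsim J^{-2s}.
\end{equation}

\st{Step 4. A space of weighted polynomials.} Until $B$ is fixed, constants do not depend on $B$ or $\varepsilon$, although the meaning of ``large $m$'' may. Put
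$$x_j=(\lambda_j/\lambda_{J_0})^{1/2}\asymp(J_0/j)^{\alpha/2},\qquad w_j=x_j-x_{j+1}\asymp x_j/j.$$
Then $x_J\asymp1/J_0$, $w_j\lesssim1/J_0$ on $\I$, and $\sum_\I w_j\le1$. Consider the functions $F(x)=p(x^2)e^{-32mx^2}$, where $p$ is a polynomial of degree less than $m$. Let $G\subset\mathbb R^\I$ be the space of the associated vectors $h=(\sqrt{w_j}F(x_j))_{j\in\I}$.

If $\phi(y)$ is $e^{-y^2/2}$ times a polynomial of degree at most $N$, its expansion in Hermite functions gives $\|\phi'\|^2+\|y\phi\|^2\le(2N+1)\|\phi\|^2$ in $L^2(\mathbb R)$. Apply this, with $y=8\sqrt m\,x$, to $F$ and its derivatives, and use $\|\phi\|_\infty^2\le\|\phi\|\|\phi'\|$. For $0\le i\le m$, we get
\begin{equation}\label{bern}
\|xF\|\le\|F\|/4,\qquad\|F'\|\le20m\|F\|,\qquad\|F^{(i)}\|_\infty\le(20m)^{i+1/2}\|F\|.
\end{equation}
So $\int_0^1F^2$ lies between $\frac{15}{32}\|F\|^2$ and $\frac12\|F\|^2$. It differs from $\|h\|^2$ by at most $2\|F\|\|F'\|\max_\I w_j+x_{J+1}\|F\|_\infty^2\lesssim\|F\|^2/B$. Thus, for large $B$,
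\begin{equation}\label{lev}
\|F\|\le2\|h\|,\qquad h_j^2\le80\,m\,w_j\|h\|^2\qquad(h\in G).
\end{equation}
Products of vectors are taken coordinatewise. Let $\kappa=m^{1/(4\alpha)}$.

\hd{Lemma 3.} For a suitable $\varepsilon$ and every large enough $B$, with probability at least $1-1/m$ when $m$ is large,
$$\|hz+h'\zeta+h''u\|\ge\kappa^{-1}(\|h\|^2+\|h'\|^2)^{1/2}\qquad\text{for all }h,h',h''\in G.$$

\st{Proof.} Divide $\I$ into cells of $6d$ consecutive indices. Fix a cell, let $\Omega$ be the interval spanned by its nodes $x_j$, and let $\|\cdot\|_\Omega$ be the supremum norm there. The $w_j$ within a cell are comparable, so the nodes are $c|\Omega|/d$-separated. For a polynomial $p$ of degree less than $d$, Lagrange interpolation at any $d$ nodes bounds $\|p\|_\Omega$ by $(2d/c)^{d-1}/(d-1)!\le e^{C_1d}$ times the maximum of $|p|$ at those nodes. Hence $|p(x_j)|\ge e^{-C_1d}\|p\|_\Omega$ at $5d$ nodes at least.

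Below, $p_1,p_2,p_3$ are polynomials of degree less than $d$. Fix $p_1,p_2$ with $\max\{\|p_1\|_\Omega,\|p_2\|_\Omega\}=1$. The vector $(p_1(x_j)z_j+p_2(x_j)\zeta_j)_{j\in\rm cell}$ has independent normal entries, and $5d$ of them have standard deviation at least $e^{-C_1d}$. The vectors $(p_3(x_j)u_j)_{j\in\rm cell}$ form a space of dimension at most $d$. Restrict to those $5d$ entries, and project on $4d$ directions orthogonal to this space. Bounding the normal density shows that the distance from the vector to the space is at most $2\iota$ with probability at most $(2\iota e^{C_1d})^{4d}$, for any $\iota>0$.

Except with probability $e^{-cd^2}$, the norms of $z$ and $\zeta$ on the cell add up to at most $d$. Then that distance is $d$-Lipschitz in $(p_1,p_2)$. The unit sphere of these pairs has an $\iota/d$-net with at most $(3d/\iota)^{2d}$ points. Take $\iota=e^{-C_2d}$, with $C_2=2C_1+2$. The union bound over the net is $(12de^{-2d})^{2d}\le e^{-d^2}$. There are at most $J\le m^4$ cells. So, with probability at least $1-1/m$, we have $|z_j|+|\zeta_j|\le d$ on $\I$, and the distance is at least $\iota$ in every cell and on the whole sphere. Since the weights are comparable, in every cell and for all $p_1,p_2,p_3$,
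\begin{equation}\label{cell}
\sum_{\rm cell}w_j\big(p_1(x_j)z_j+p_2(x_j)\zeta_j+p_3(x_j)u_j\big)^2\ge\frac cd\,e^{-2C_2d}\sum_{\rm cell}w_j\big(p_1(x_j)^2+p_2(x_j)^2\big).
\end{equation}
We fix $\varepsilon=1/(8\alpha C_2)$, so that $e^{-C_2d}\gtrsim m^{-1/(8\alpha)}$.

On this event, let $\|h\|^2+\|h'\|^2=1$. We may assume that $\|hz+h'\zeta+h''u\|\le1$. Then $\|h''\|\le(1+2d)/\min_\I|u_j|\le m^{C_3}$, where $C_3$ depends only on $s$. On each cell, replace the three functions $F$ associated with $h,h',h''$ by their Taylor polynomials of degree $d-1$. Since $|\Omega|\lesssim d/(Bm)$, (\ref{bern}) and (\ref{lev}) bound the errors by
$$2m^{C_3}(20m)^{d+1/2}|\Omega|^d/d!\le m^{C_3+1}(C/B)^d\le1/m,$$
provided that $B$ is large. Summing (\ref{cell}) over the cells, and using $\sum_\I w_j\le1$,
$$\|hz+h'\zeta+h''u\|\ge c\,d^{-1/2}m^{-1/(8\alpha)}(1-2/m)-Cd/m\ge\kappa^{-1}.$$\eop

\st{Step 5. A deterministic direction.} For $j\in\I$, let
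$$\omega_j=J^{1/2}x_J^{3/2}\sqrt{w_j}\,x_j^{-2}e^{-32mx_j^2}\asymp(j/J)^{3\alpha/4-1/2}e^{-32mx_j^2}.$$
Then $\omega_j\le C$ on $\I$, and $\omega_j\ge c$ for $j>J/2$. By construction,
\begin{equation}\label{inG}
(\omega_j\lambda_j^i)_{j\in\I}\in G\qquad(1\le i\le m).
\end{equation}
Let $h$ be the projection of $\omega$ on $G$. We have $\|h\|^2\lesssim J$, so (\ref{lev}) gives $\sum_{j>J/2}h_j^2\lesssim mx_JJ\lesssim J/B$. Hence $\|\omega-h\|\gtrsim\sqrt J$ for large $B$. We now fix $B$, and then $M$ as in Lemma 2.

Let $U=\{h'u:h'\in G\}$, $y=(\omega-h)/\|\omega-h\|$, and $v_j=y_j\min_\I|u_i|/u_j$. Then $\|v\|\le1$ and $v\perp U$. We claim that
\begin{equation}\label{v}
\langle v,\omega u\rangle\gtrsim J^{-s},\qquad\sum_jmw_jv_j^2\lesssim\kappa^{-8},\qquad\operatorname{dist}(\omega u,U)\lesssim J^{-s}.
\end{equation}
The first quantity equals $\|\omega-h\|\min_\I|u_i|$. For the second, $mw_j\lesssim m/j$, $v_j^2\lesssim y_j^2\,j/J$, and $m/J\lesssim m^{-2/\alpha}=\kappa^{-8}$. For the third, (\ref{inG}) shows that $(\omega_ju_j(1-r_m(x_j^2)))_j\in U$. Since $mx_j\asymp(J/j)^{\alpha/2}$, (\ref{fejer}) with $q\alpha>s$ bounds the squared distance by $C\sum_{j\le J}(j/J)^{2q\alpha}j^{-2s-1}\lesssim J^{-2s}$.

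\st{Step 6. Integration by parts.} Let the columns of $\Gamma$ be an orthonormal basis of $G$. By (\ref{lev}), its rows satisfy $\|\Gamma_j\|^2\le\min\{1,80mw_j\}$. Let $\mathsf N$ be the orthogonal projection on $U^\perp$, and
$$A=\mathsf N\,[\diag(z)\Gamma,\ \diag(\zeta)\Gamma].$$
The least singular value $\varsigma$ of $A$ is 1-Lipschitz in $z$, and $\PP\{\varsigma<1/\kappa\}\le1/m$ by Lemma 3. With $A^+$ the pseudo-inverse, define
$$\chi=\min\{1,(2\kappa\varsigma-1)_+\},\qquad\tilde v=v-AA^+v,\qquad V=\chi\,\omega\,\tilde v.$$
The vector $\tilde v$ has norm at most one, and is orthogonal to $U$ and to the range of $A$. So it is orthogonal to $hz$, $h\zeta$ and $hu$ for all $h\in G$. By (\ref{inG}), the derivative of $Q$ along $V$, as a function of $z$, is zero.

Put $\Upsilon^2=\|A^\top v\|^2+\sum_jv_j^2\|\Gamma_j\|^2$. Since $\mathsf Nv=v$, (\ref{v}) gives $\E\Upsilon^2=3\sum_jv_j^2\|\Gamma_j\|^2\lesssim\kappa^{-8}$. Where $\chi>0$, we have $\|A^+\|\le2\kappa$, and therefore
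$$\|v-\tilde v\|\le2\kappa\Upsilon,\qquad\|A^+v\|\le4\kappa^2\Upsilon.$$
There, $\partial_j(AA^+)$ is the sum of $(I-AA^+)(\partial_jA)A^+$ and its transpose, where $\partial_j=\partial/\partial z_j$. The matrix $\partial_jA$ is the $j$-th column of $\mathsf N$ times the row $(\Gamma_j,0)$. Hence
$$\|\partial_j\tilde v\|\le|(\Gamma_j,0)A^+v|+2\kappa\|\Gamma_j\|\,|\tilde v_j|.$$
In particular, $V$ is bounded and Lipschitz in $z$. Summing squares,
$$\sum_j\|\partial_j\tilde v\|^2\le2\|A^+v\|^2+16\kappa^2(\Upsilon^2+\|v-\tilde v\|^2)\lesssim\kappa^4\Upsilon^2.$$
Also, $\|\nabla\chi\|\le2\kappa\one\{\varsigma<1/\kappa\}$ almost everywhere. Applying (F4) for each fixed $g$, and averaging,
\begin{equation}\label{div}
\E(\delta V)^2\lesssim1+\kappa^{-4}+\kappa^2/m\lesssim1.
\end{equation}

For fixed $g$, (F4) shows that $\delta V$ is orthogonal to every smooth compactly supported function of $Q$. By density in $L^2$, it is orthogonal to $\hat Z$. Applying (F4) also to $Z=\langle u,z\rangle$,
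$$\E\big[\one\{|\ell(g)|\le1\}(Z-\hat Z)\,\delta V\big]=\E\big[\one\{|\ell(g)|\le1\}\,\chi\,\langle\tilde v,\omega u\rangle\big].$$
Since $v-\tilde v\perp U$, (\ref{v}) gives $\langle\tilde v,\omega u\rangle\ge(c-C\|v-\tilde v\|)J^{-s}$. The probability of $|\ell(g)|\le1$ is a positive constant, $\PP\{\chi=1\}\to1$, and $\E[\chi\|v-\tilde v\|]\lesssim\kappa^{-3}\to0$. So the right-hand side is at least $cJ^{-s}$. The Cauchy--Schwarz inequality and (\ref{div}) give (\ref{goal}). As $J\asymp(\log n)^{1+2/\alpha}$, the proof is complete.\eop

\begin{thebibliography}{99}\small
\bibitem{mp} M. W. McIntosh and M. S. Pepe. Combining several screening tests: optimality of the risk score. {\it Biometrics}, 58, 2002.
\bibitem{dh} A. Delaigle and P. Hall. Achieving near perfect classification for functional data. {\it J. R. Stat. Soc. B}, 74, 2012.
\bibitem{bct} J. R. Berrendero, A. Cuevas, and J. L. Torrecilla. On the use of reproducing kernel Hilbert spaces in functional classification. {\it J. Amer. Statist. Assoc.}, 113, 2018.
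\bibitem{cd} J. A. Cuesta-Albertos and S. Dutta. On perfect classification for Gaussian processes. arXiv:1602.04941, 2016.
\bibitem{mc} P. Mart\'inez-Camblor. Using functional information for binary classifications. arXiv:2512.03761, 2025.
\bibitem{fv} F. Ferraty and P. Vieu. {\it Nonparametric Functional Data Analysis}. Springer, 2006.
\bibitem{cg} F. C\'erou and A. Guyader. Nearest neighbor classification in infinite dimension. {\it ESAIM Probab. Stat.}, 10, 2006.
\bibitem{pestov} V. G. Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058, 2025.
\bibitem{bcc} A. Ba\'illo, A. Cuevas, and J. A. Cuesta-Albertos. Supervised classification for a family of Gaussian functional models. {\it Scand. J. Stat.}, 38, 2011.
\bibitem{hksw} S. Hanneke, A. Kontorovich, S. Sabato, and R. Weiss. Universal Bayes consistency in metric spaces. {\it Ann. Statist.}, 49, 2021.
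\bibitem{gw} L. Gy\"orfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. {\it J. Mach. Learn. Res.}, 22, 2021.
\bibitem{dcm} P. Dubey, Y. Chen, and H.-G. M\"uller. Metric statistics: exploration and inference for random objects with distance profiles. {\it Ann. Statist.}, 52, 2024.
\bibitem{mo} X. Mo and H. Chen. Rank-transformed dissimilarity profiles for high-dimensional classification. arXiv:2306.15199.
\bibitem{br} K. Bleakley and A. Ramdas. Extreme classification: beating chance with one training example from each class. arXiv:2609.20897, 2026.
\bibitem{meister} A. Meister. Optimal classification and nonparametric regression for functional data. {\it Bernoulli}, 22, 2016.
\bibitem{ggm} S. Gadat, S. Gerchinovitz, and C. Marteau. Optimal functional supervised classification with separation condition. {\it Bernoulli}, 26, 2020.
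\bibitem{clv} S. Cl\'emen\c con, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of $U$-statistics. {\it Ann. Statist.}, 36, 2008.
\bibitem{ch} Y.-B. Chan and P. Hall. Scale adjustments for classifiers in high-dimensional, low sample size settings. {\it Biometrika}, 96, 2009.
\bibitem{rv} C. R. Rao and V. S. Varadarajan. Discrimination of Gaussian processes. {\it Sankhy\=a A}, 25, 1963.
\bibitem{minh} H. Q. Minh. Regularized divergences between covariance operators and Gaussian measures on Hilbert spaces. {\it J. Theoret. Probab.}, 34, 2021.
\bibitem{donoho} D. L. Donoho. One-sided inference about functionals of a density. {\it Ann. Statist.}, 16, 1988.
\bibitem{ts} G. R. Terrell and D. W. Scott. On improving convergence rates for nonnegative kernel density estimators. {\it Ann. Statist.}, 8, 1980.
\bibitem{os} A. Okuno and H. Shimodaira. Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. {\it NeurIPS}, 2020.
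\bibitem{ehn} H. W. Engl, M. Hanke, and A. Neubauer. {\it Regularization of Inverse Problems}. Kluwer, 1996.
\bibitem{vy} M. Velikanov and D. Yarotsky. Tight convergence rate bounds for optimization under power law spectral conditions. {\it J. Mach. Learn. Res.}, 25, 2024.
\bibitem{massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\it Ann. Probab.}, 18, 1990.
\bibitem{bog} V. I. Bogachev. {\it Gaussian Measures}. American Mathematical Society, 1998.
\bibitem{durrett} R. Durrett. {\it Probability: Theory and Examples}, 5th edition. Cambridge University Press, 2019.
\bibitem{janson} S. Janson. {\it Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{nualart} D. Nualart. {\it The Malliavin Calculus and Related Topics}, 2nd edition. Springer, 2006.
\bibitem{teicher} H. Teicher. Identifiability of finite mixtures. {\it Ann. Math. Statist.}, 34, 1963.
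\bibitem{gl} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli}, 1, 1995.
\end{thebibliography}
\end{document}
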